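\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\begin{document}

\title{A Short Proof of the Optimal Generation Probability for Age-Oriented Opportunistic Relaying}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the three-node status update system of Li, Chen, Zhou and Li, in which updates arrive as a Bernoulli process, links fail independently, and each new update preempts the one held by the source or the relay. Their main theorem gives the generation probability that minimizes the average Age of Information (AoI). We give a short proof that starts from the protocol itself. The average AoI equals the mean time that an empty system needs to deliver an update, and this mean follows from three linear equations. One substitution then turns the optimization into that of $y+K/y$ on a half-line, with $K$ constant. No second moment or derivative has to be evaluated. The proof holds for all link success probabilities strictly between zero and one, without the original assumption that the direct link is the weakest. It also shows that the optimizer is unique and gives the minimum AoI.
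\end{abstract}

\section{Introduction}
Remote monitoring and control work well only if the receiver's view of the monitored process is recent. The age of information (AoI) measures this by the age of the newest update that the receiver holds \cite{kaul}. A basic design question is how often the source should generate updates. In a preemptive relay system, two effects compete. Rare updates leave the links idle, whereas frequent updates interrupt the relay before it can forward anything.

Li \emph{et al.} \cite{li} answered this question for their age-oriented opportunistic relaying (AoR) protocol. Their proof has two stages. The first finds the area under the AoI curve from the mean service time and two moments of the interdeparture time, each evaluated through double series. The second differentiates the result and examines four sign patterns of the coefficients of a quadratic, one of which is excluded by studying another quadratic. The extended version \cite{lij} uses the same moment calculation and states the optimizer in the same form. Zhang and Xu \cite{zhang} found the AoI distribution of related relay models, without source retransmissions, by solving multidimensional Markov chains.

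General formulas for preemptive queues are also available, in continuous time \cite{najm} and in discrete time \cite[Theorem 3]{tripathi}. The latter could be specialized to replace the first stage, but it rests on an area calculation of its own and does not address the second. Another line of work identifies the AoI with a passage time, as Maranzatto and Michelen \cite{mm} do for gossip networks; see also \cite{nasser}. Closest to our argument is \cite[Eq. (12)]{parallel}, which shows for parallel servers that the stationary AoI is distributed as the time until the first delivery of a packet generated after time zero.

In this paper we shorten both stages. For the first, we use the identity just described. The idea is not ours, but we prove the version that we need. Preemption makes it particularly effective here, because the passage time can be computed from an empty system. For the second, we introduce a substitution that reduces the problem to completing a square. To our knowledge, this substitution has not been used for the problem before. Beyond elementary probability, the only result that we quote is the renewal--reward theorem.

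\section{System Model and Protocol Description}
The model is that of \cite{li}. A source S reports to a destination D and is assisted by a relay R. Slot $t$ is the interval $[t,t+1)$, for $t=0,1,\dots$, and a transmission occupies one slot. The S-D, S-R and R-D links succeed with probabilities $P_1,P_2,P_3\in(0,1)$, respectively. At the start of a slot, S generates an update with probability $p\in(0,1]$. All generation events and link outcomes are mutually independent. We exclude $p=0$, for which the average AoI is infinite.

\subsection{Protocol Description}
The system holds at most one undelivered update, and it is \emph{empty} if it holds none. In each slot, a newly generated update, if there is one, is first placed at S and erases any update held by S or R. The holder then transmits.
\begin{itemize}
\item If S holds the update, it broadcasts. The system becomes empty if D decodes. The update moves to R if only R decodes. Otherwise, it stays at S.
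\item If R holds the update, it transmits to D. The system becomes empty if D decodes. Otherwise, the update stays at R.
\end{itemize}
Throughout the paper, we write
\begin{equation}\label{abc}
b=(1-P_1)P_2,\qquad a=P_1+b,\qquad c=P_3-P_1.
\end{equation}
Thus a broadcast moves the update to R with probability $b$ and leaves it at S with probability $1-a$.

\subsection{AoI Definition}
Let $U(t)$ be the generation time of the newest update delivered by time $t$. An update decoded by D in slot $t$ counts as delivered at time $t+1$. The AoI and the average AoI are
\begin{equation}\label{aoi}
\Delta(t)=t-U(t),\qquad
\bar\Delta=\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\Delta(t).
\end{equation}
The system starts empty with $\Delta(0)=1$, that is, $U(t)=-1$ until the first delivery.

\section{Analysis and Optimization of Average AoI}
This section first identifies $\bar\Delta$ with a mean delivery time and computes that mean. It then minimizes the result over $p$.

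\subsection{Analysis of Average AoI}
We use the renewal--reward theorem in the following form \cite[Sec. 3.6]{ross}. Suppose that a nonnegative random sequence splits into independent and identically distributed (i.i.d.) cycles, whose length $L$ and sum $Q$ have finite means. Then the average of its first $T$ terms tends to $\mathbb E[Q]/\mathbb E[L]$ almost surely, and the expectation of this average has the same limit.

Let $Z$ be the number of slots that an initially empty system takes to make its first delivery.

\textit{\underline{Lemma} 1:} Almost surely, $\bar\Delta=\mathbb E[Z]<\infty$.

\begin{IEEEproof}
Let $0\le k\le t$. We have $\Delta(t)>k$ exactly when no update generated in the $k$ slots before time $t$ has been delivered by time $t$. Older updates have no effect on these updates, since the first new arrival erases whatever is in the system. We may therefore treat the system as empty at time $t-k$, which gives $\Pr\{\Delta(t)>k\}=\Pr\{Z>k\}$. As $\Delta(t)\le t+1$,
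\begin{equation}\label{tail}
\mathbb E[\Delta(t)]=\sum_{k=0}^{t}\Pr\{Z>k\}\longrightarrow\mathbb E[Z].
\end{equation}

To pass to the time average, call a slot a \emph{reset} if an update is both generated and decoded by D in it. Slots are resets independently with probability $pP_1>0$. After a reset the system is empty and the AoI is one, just as at time zero. Hence the resets split $\Delta(t)$ into i.i.d. cycles with geometric length $L$ and sum at most $L^2$. By the renewal--reward theorem, the average in \eqref{aoi} almost surely has the same finite limit as its expectation. By \eqref{tail}, this limit is $\mathbb E[Z]$.
\end{IEEEproof}

We now compute $z=\mathbb E[Z]$. Let $h$ be the mean time to the next delivery, counted from the start of a slot in which S transmits. Let $w$ be the corresponding mean when R holds an update at the start of a slot, before a possible new arrival. Both are finite, since every reset is a delivery. An empty system idles for $x=(1-p)/p$ slots on average, so
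\begin{subequations}
\begin{align}
z&=x+h,\label{ez}\\
h&=1+(1-a)h+bw,\label{eh}\\
w&=ph+(1-p)\big[1+(1-P_3)w\big].\label{ew}
\end{align}
\end{subequations}
In \eqref{eh}, if neither receiver decodes, then S transmits again in the next slot, whether or not its update has been replaced. In \eqref{ew}, either a new update arrives and S transmits, or R uses the slot.

Dividing \eqref{ew} by $p$ and collecting terms gives $(1+P_3x)w=h+x=z$. Then \eqref{eh} becomes
\[
a(z-x)=1+\frac{bz}{1+P_3x}.
\]
Since $a-b=P_1$, Lemma 1 yields
\begin{equation}\label{mean}
\bar\Delta=z=\frac{(1+ax)(1+P_3x)}{P_1+aP_3x}.
\end{equation}
Multiplying the numerator and the denominator by $p^2$ recovers \cite[Eq. (26)]{li}.

\subsection{Optimization of Average AoI}
The optimal choice of $p$ depends on how $P_1$ compares with the threshold of \cite{li}, namely
\begin{equation}\label{tau}
\tau=\frac{\sqrt{P_2^2(1-P_3)^2+4P_2P_3}-P_2(1+P_3)}{2(1-P_2)}.
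\end{equation}

\textit{\underline{Theorem} 1:} For all $P_1,P_2,P_3\in(0,1)$, the average AoI of the AoR protocol has a unique minimizer $p^*\in(0,1]$. If $P_1<\tau$, then $bc>P_1^2$ and
\begin{equation}\label{opt}
p^*=\frac{aP_3}{aP_3+\sqrt{bc}-P_1},\qquad
\bar\Delta_{\min}=\frac{(\sqrt b+\sqrt c)^2}{aP_3}.
\end{equation}
If $P_1\ge\tau$, then $p^*=1$ and $\bar\Delta_{\min}=1/P_1$.

\textit{Proof:} See Appendix A.

In \cite{li}, the first case is written as a root of a quadratic. The next statement converts \eqref{opt} to that form. Together with Theorem 1, it gives all of \cite[Theorem 1]{li}, which assumes in addition that $P_1<P_2$ and $P_1<P_3$.

\textit{\underline{Corollary} 1:} Define, as in \cite{li},
\begin{align*}
\chi={}&P_2P_3(1-P_2P_3)-P_1^2(1-P_2)(1-P_3)^2\\
&-P_1P_2P_3^2(1-P_2)(2-P_1)-P_1P_2(1-P_3),\\
\psi={}&-2aP_3(P_1-P_1P_3-P_2P_3+P_1P_2P_3),\\
\omega={}&-a^2P_3^2.
\end{align*}
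If $P_1<\tau$, then $\chi>0$ and
\begin{equation}\label{root}
p^*=\frac{-\psi+\sqrt{\psi^2-4\chi\omega}}{2\chi}.
\end{equation}

\textit{Proof:} See Appendix B.

\textit{\underline{Remark} 1:} Every delivery leaves the system empty, so the interdeparture times are i.i.d. copies of $Z$. Lemma 1 thus says that the average AoI of this protocol is the reciprocal of its throughput, and $p^*$ also maximizes the throughput. This explains why Eqs. (22) and (26) of \cite{li}, for the mean interdeparture time and the average AoI, are the same function.

\section{Numerical Results and Discussions}
As a check, we evaluate Theorem 1 at the two operating points of \cite[Fig. 3]{li}. Both have $P_2=P_3=0.8$, so that $\tau\approx0.420$.

For $P_1=0.25$, we have $a=0.85$, $b=0.6$ and $c=0.55$. Then \eqref{opt} gives $p^*\approx0.6770$ and $\bar\Delta_{\min}\approx3.381$, against an average AoI of $4$ at $p=1$. For $P_1=0.5$, the theorem gives $p^*=1$ and $\bar\Delta_{\min}=2$. Both optimizers agree with those reported in \cite{li}.

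The threshold is easier to interpret in the equivalent form $bc>P_1^2$, established in Appendix A. Here $b$ is the probability that a broadcast hands the update to R, and $c$ is the gain in success probability from letting R transmit instead of S. Leaving slots free for the relay pays off exactly when the product of the two exceeds $P_1^2$. In particular, it never pays off when $P_3\le P_1$.

\section{Conclusions}
We have given a short proof of the optimal generation probability of the AoR protocol with Bernoulli arrivals and independent links. Three linear equations for a mean delivery time replace the moment calculations of \cite{li}, and a completed square replaces the sign analysis of the derivative. The argument covers all $P_1,P_2,P_3\in(0,1)$, including the boundary case $P_1=\tau$, and gives the unique optimizer together with the minimum average AoI.

\section*{Appendix}
\subsection*{A. Proof of Theorem 1}
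Take the denominator of \eqref{mean} as the variable:
\begin{equation}\label{y}
y=P_1+aP_3\,\frac{1-p}{p}.
\end{equation}
This maps $p\in(0,1]$ bijectively onto $y\in[P_1,\infty)$, with inverse $p=aP_3/(aP_3+y-P_1)$. By \eqref{abc}, we have $a(1+P_3x)=y+b$ and $P_3(1+ax)=y+c$. Hence
\begin{equation}\label{key}
aP_3\,\bar\Delta=\frac{(y+b)(y+c)}{y}=b+c+y+\frac{bc}{y}.
\end{equation}
It remains to minimize $f(y)=y+bc/y$ over $y\ge P_1$.

If $bc>P_1^2$, then $\sqrt{bc}$ is feasible, and it is the unique minimizer because
\[
f(y)=2\sqrt{bc}+\frac{(y-\sqrt{bc})^2}{y}.
\]
Putting $y=\sqrt{bc}$ in \eqref{y} and \eqref{key} gives \eqref{opt}.

If $bc\le P_1^2$, then every $y>P_1$ satisfies
\[
f(y)-f(P_1)=(y-P_1)\Big(1-\frac{bc}{P_1y}\Big)>0.
\]
So the unique minimizer is $y=P_1$, that is, $p=1$. There $x=0$, and \eqref{mean} equals $1/P_1$.

Finally,
\[
P_1^2-bc=(1-P_2)P_1^2+P_2(1+P_3)P_1-P_2P_3.
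\]
This quadratic in $P_1$ has a positive leading coefficient and a negative constant term, so it has one negative root and one positive root. Its discriminant is $P_2^2(1-P_3)^2+4P_2P_3$, so the positive root is $\tau$. Thus $bc>P_1^2$ if and only if $P_1<\tau$. \hfill$\blacksquare$

\subsection*{B. Proof of Corollary 1}
Put $m=aP_3$, $d=m-P_1$ and $s=\sqrt{bc}$. By \eqref{abc},
\begin{align*}
d&=P_2P_3-P_1\big[1-P_3(1-P_2)\big],\\
s^2&=P_2\big[P_3-(1+P_3)P_1+P_1^2\big].
\end{align*}
Therefore $\psi=2md$ and $\omega=-m^2$. Also $\chi=s^2-d^2$, since collecting powers of $P_1$ on either side gives
\begin{align*}
&P_2P_3(1-P_2P_3)-P_1P_2\big[1-P_3+2P_3^2(1-P_2)\big]\\
&\qquad-P_1^2(1-P_2)\big[(1-P_3)^2-P_2P_3^2\big].
\end{align*}
It follows that $\psi^2-4\chi\omega=4m^2s^2$.

Since $s>P_1$, we have $s+d>0$. Since $m<\min\{a,P_3\}$, we have $d<\min\{b,c\}\le s$. Hence $\chi>0$, and the right side of \eqref{root} equals
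\[
\frac{2m(s-d)}{2(s^2-d^2)}=\frac{m}{s+d},
\]
which is the value of $p^*$ in \eqref{opt}. \hfill$\blacksquare$

\end{document}
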